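# Negative Sampling as a Privacy Mechanism for Recommendation from Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders trained on implicit feedback draw random negative examples, and their differentially private versions add further noise. We ask whether the negatives could be the only noise. We study updates determined by the sum of the profiles of an item's observed users minus the sum of the profiles of sampled negatives. For every table of $n$ profiles with $d$ coordinates of $b$ bits, we show that some sampling distribution makes this exact sum $(\varepsilon,\delta)$-differentially private with $O(d(b+\log d)\log(1/\delta)/\varepsilon^2)$ negatives in expectation, independently of $n$. The governing quantity is the additive dimension of the table. In terms of this dimension our bound is optimal in the worst case. For small fixed $\varepsilon$ and inverse-polynomial $\delta$, it is optimal on every table up to logarithmic factors. Ordinary uniform sampling protects all but a small fraction of users, and we quantify how many more are lost by sampling only from unobserved entries. Protecting everyone is computationally hard. Under the Learning with Errors assumption, every efficient sampler that is private on all tables needs $\Omega(n)$ negatives.

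## 1. Introduction

Implicit feedback records what users did and says nothing certain about what they disliked. Implicit matrix factorization (IMF) supplies the missing class by sampling user-item pairs and treating them as negatives (Pan et al., 2008). Training is therefore randomized before any privacy mechanism is applied.

Work on differential privacy (DP) has treated this sampling as an obstacle, because it couples records (Yin et al., 2024; Ran et al., 2026). In their DPIMF framework, Ran et al. replace the sampler by its expectation and arrange for observed and unobserved terms to offset each other. In their best variant, the only sensitive coefficient left is a sum of user profiles, to which they add Laplace noise.

A sum of profiles can be offset by other profiles. This suggests a question: **can sampled negatives alone make the update private, and how many are needed?**

The central limit theorem suggests that about $d/\varepsilon^2$ negatives should suffice in dimension $d$. That argument is wrong, since an exact sum can reveal a record through its arithmetic, for example its parity. The safe alternative is to hide each user behind copies of that same user (Ghazi et al., 2020). This takes a number of negatives linear in the population, which defeats the purpose of sampling.

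We remove the dependence on the population in three steps. First, we show that a random subset sum can expose only a few of its summands. Second, we balance the sampling rates so that no user is likely to be exposed. Third, we turn this weak guarantee into DP by finding binomial noise inside the sum. Write $m=\ln(1/\delta)/\varepsilon^2$, and let $D$ be the largest number of profiles whose subset sums are all distinct. Our contributions are as follows:

- We prove that every profile table admits a sampler that gives $(\varepsilon,\delta)$-DP with $O(Dm)$ negatives and no added noise. To our knowledge, this is the first such guarantee for arbitrary tables that is independent of $n$ and logarithmic in $1/\delta$.
- We show that $K$ uniform negatives protect all but an $O(Dm/K)$ fraction of users. Sampling from the complement of at most $s$ observed users loses $O(Ds)$ more users. Both losses can occur.
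- We prove that $\Omega(Dm)$ negatives are necessary on some tables and $\Omega(D/\log n)$ on all tables. A dependence on numerical precision is unavoidable.
- We show that, under Learning with Errors (LWE), no efficient algorithm for choosing the rates beats the trivial $O(nm)$ solution by more than a constant factor in the worst case.

Section 2 formulates the problem. Sections 3 and 4 present a strawman and the full sampler, and Section 5 gives the analysis. Section 6 discusses related work and Section 7 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Implicit Matrix Factorization

Let $U$ be a set of $n$ users with profiles $p_u\in\mathbb R^d$, not all zero, and let $r=\max_u\|p_u\|_2$. Fix an item, and let $S\subseteq U$ be the users who interacted with it. The complementary loss of Ran et al. (2026), at their preferred weight $\alpha_0=1$, is

$$L(q)=\sum_{u\in U}\big(p_u^\top q-\mathbf 1_{u\in S}\big)^2+\lambda n\|q\|_2^2=q^\top Mq-2q^\top g_S+|S|, \tag{1}$$

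where $\lambda>0$, $M=\sum_{u\in U}p_up_u^\top+\lambda nI$ and $g_S=\sum_{u\in S}p_u$. Its minimizer is $q^*=M^{-1}g_S$.

### 2.2. Differential Privacy

Write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for every measurable $O$, and likewise with $X$ and $X'$ exchanged.

*Definition 1.* A mechanism $A$ **protects** user $v$ if $A(S)\approx_{\varepsilon,\delta}A(S\cup\{v\})$ for every $S$. It is $(\varepsilon,\delta)$-DP if it protects every user.

This is record-level privacy. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/e$, and

$$m=\ln(1/\delta)/\varepsilon^2,\qquad R=\lceil500m\rceil .$$

We write TV for total variation distance.

### 2.3. Problem Formulation

A sampler is specified by rates $\kappa_u\ge0$ with total $K=\sum_u\kappa_u$. It draws $\mathrm{Poisson}(K)$ users independently from the distribution $\nu=\kappa/K$. Equivalently, user $u$ is drawn $w_u\sim\mathrm{Poisson}(\kappa_u)$ times, independently across users.

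Each draw lowers the user's target in Eq. (1) by one, so the target becomes $\mathbf 1_{u\in S}-w_u$. The minimizer is then $M^{-1}A_\kappa(S)$, where

$$A_\kappa(S)=\sum_{u\in S}p_u-\sum_{u\in U}w_up_u. \tag{2}$$

The same statistic arises as a stochastic gradient for other losses (Corollary 1). We seek the smallest $K$ for which $A_\kappa$ is DP.

The table is fixed and known to the adversary, and the rates may depend on it but not on $S$. Our guarantees concern one release. If the table comes from earlier private rounds, their costs must be composed.

*Definition 2.* A set of users is **dissociated** if its subsets have pairwise distinct profile sums. The **additive dimension** $D$ is the largest size of a dissociated set.

A **$b$-bit table** has integer entries of absolute value below $2^b$, after a common rescaling. Counting possible sums gives $2^D\le(D2^b)^d$. Since $\log_2x\le x/2$ for $x\ge4$, taking $x=D/d$ gives

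$$D\le2d\big(b+\log_2(2d)\big). \tag{3}$$

## 3. A Strawman Solution

**Negatives must offset positives.** Suppose that a sampled negative only contributes a term $(p_u^\top q)^2$, as in the usual squared loss with target zero. The regularized minimizer then vanishes exactly when $g_S=0$. It distinguishes $S=\emptyset$ from $S=\{v\}$ with certainty whenever $p_v\neq0$. This is why negatives enter Eq. (2) with the opposite sign.

**Variance is not enough.** Let $d=1$, let $p_v=1$, and let every other profile equal $2$. With $K$ uniform negatives the standard deviation is about $2\sqrt K$, far larger than $p_v$. Yet the parity of $A_\kappa(S)$ equals $\mathbf 1_{v\in S}$ with probability at least $e^{-K/n}$.

**Sampling everyone.** A count with Poisson noise of mean $\Theta(m)$ is $(\varepsilon,\delta)$-DP (Ghazi et al., 2020). Giving every user this rate makes the vector of targets private, and hence also Eq. (2). The cost is $K=\Theta(nm)$. This solution makes no use of the fact that only a sum is released.

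## 4. The Full-fledged Sampler

The design has three components: *exposure counting*, *rate balancing* and *coin extraction*. The three lemmas below are proved in App. A.

### 4.1. Exposure Counting

To cover real-valued tables as well, fix a noise level $\tau\ge0$. The main case is $\tau=0$. For a list $T=(u_1,\dots,u_k)$ of users, with repetitions allowed, let

$$X_T=\sum_{j=1}^k\xi_jp_{u_j}+\zeta,$$

where the $\xi_j\in\{0,1\}$ are fair bits, $\zeta\sim N(0,\tau^2I)$, and all are independent. Say that $T$ **exposes** $v$ if $\mathrm{TV}(X_T,X_T+p_v)>4/5$. Put

$$E_0=25D,\qquad E_\tau=4d\log_2(2+r/\tau)\quad(\tau>0).$$

*Lemma 1.* In any list, at most $E_\tau$ entries are exposed by the list of the remaining entries.

### 4.2. Rate Balancing

For $\mu\in[0,\infty)^U$, form a list containing each user $u$ an independent $\mathrm{Poisson}(\mu_u)$ number of times. Let $f_v(\mu)$ be the probability that this list exposes $v$.

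*Lemma 2.* Every $\mu$ satisfies $\sum_v\mu_vf_v(\mu)\le E_\tau$. Moreover, there is a $\mu^*$ with $\sum_v\mu_v^*\le2E_\tau$ and $f_v(\mu^*)\le1/2$ for every $v$.

The vector $\mu^*$ is a fixed point of the rule that raises a user's rate when $f_v>1/2$ and lowers it when $f_v<1/2$.

### 4.3. Coin Extraction

A distribution that overlaps its translate by $p_v$ contains, with constant probability, a fair bit multiplying $p_v$. This holds even if $v$ is never sampled. Adding independent copies collects these bits into binomial noise.

*Lemma 3.* Suppose that $f_v(\mu)\le1/2$ and that $\kappa_u\ge R\mu_u/2$ for every $u$. Let $Z=\sum_uw_up_u+N(0,R\tau^2I)$. Then $Z\approx_{\varepsilon,\delta}Z+p_v$.

---

**Algorithm 1** Private item profiles from negative sampling

**Input:** The profile table, the observed set $S_i$ of each item $i$, and $\varepsilon,\delta$.

1. Take $\mu^*$ from Lemma 2 with $\tau=0$, and set $\kappa=R\mu^*/2$.
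2. For each item $i$, draw fresh negatives and form $A_\kappa(S_i)$.
3. Return $\bar q_i=M^{-1}\big(A_\kappa(S_i)+\sum_u\kappa_up_u\big)$ for each $i$.

---

The shift in Line 3 is public and removes the bias of the negatives.

## 5. Theoretical Analysis

### 5.1. Privacy Analysis

*Theorem 1.* The following hold for every profile table.

(a) There are rates with $K\le25DR$ for which $A_\kappa$ is $(\varepsilon,\delta)$-DP. For a $b$-bit table,

$$K=O\!\left(\frac{d(b+\log d)\log(1/\delta)}{\varepsilon^2}\right).$$

(b) For every $\sigma>0$, there are rates with $K\le4dR\log_2(2+r\sqrt R/\sigma)$ for which $A_\kappa+N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-DP.

*Proof:* Take $\tau=0$ in (a) and $\tau=\sigma/\sqrt R$ in (b). Set $\kappa=R\mu^*/2$, so that $K\le RE_\tau$. The output is distributed as $g_S-Z$, and adding $v$ to $S$ translates it by $p_v$. Lemma 3 applies to every $v$. Eq. (3) gives the bound for $b$-bit tables. ∎

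The Gaussian mechanism uses $\sigma$ of order $r\sqrt m$. By part (b), each further $O(dm)$ negatives halve the noise that suffices, even for real-valued profiles.

*Corollary 1.* Algorithm 1 is $(\varepsilon,\delta)$-DP. Moreover, let $\kappa$ be its rates, let $0<a\le1$, and consider the loss

$$\sum_{u\in S}\ell^+(p_u^\top q)+\sum_{u\in U}\frac{\kappa_u}{a}\,\ell^-(p_u^\top q)$$

at a public point $q$ where $(\ell^+)'\in[-1,0]$ and $(\ell^-)'\in[a,1]$ at every score $p_u^\top q$. Draw negatives at rates $\kappa/a$. Keep each positive with probability $|(\ell^+)'|$ and each negative with probability $(\ell^-)'$. The sum of the kept negative profiles minus the sum of the kept positive profiles is an unbiased, $(\varepsilon,\delta)$-DP estimate of the gradient.

*Proof:* A record affects one item, and the items use independent negatives. This gives the first claim. Unbiasedness follows by linearity. The kept negatives have independent Poisson counts with rates at least $\kappa$, and the surplus is an independent summand. Conditioned on the coins for the positives, neighboring datasets give kept sets that are equal or neighboring. ∎

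The second claim covers the logistic loss on a bounded domain.

We next consider a prescribed sampling distribution $\nu$, such as the uniform one. We also consider its **complementary** version, which discards negatives that fall in $S$.

*Theorem 2.* Let $\nu$ be any public distribution on $U$, and let $\kappa=K\nu$.

(a) The mechanism $A_\kappa$ protects all users outside a set of $\nu$-mass at most $25DR/K$.

(b) Suppose that $K\nu_{\max}\le1$, where $\nu_{\max}=\max_u\nu_u$, and restrict to datasets with at most $s\geq1$ observed users. The complementary sampler protects all users outside a set of $\nu$-mass

$$O\big(Dm/K+Ds\,\nu_{\max}\big).$$

Neither exceptional set depends on the dataset.

*Proof:* See App. B. ∎

### 5.2. Utility Analysis

By Eq. (1), the profile returned by Algorithm 1 has expected excess risk

$$\mathbb E\big[L(\bar q)-L(q^*)\big]=\sum_u\kappa_u\,p_u^\top M^{-1}p_u\le\frac{Kr^2}{\lambda n}=O\!\left(\frac{Dm\,r^2}{\lambda n}\right).$$

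The corresponding bound for the Gaussian mechanism has $d$ in place of $D$. Dispensing with added noise thus costs a factor $O(b+\log d)$ in this bound. We now show that $K$ cannot be reduced much.

*Theorem 3.* Let $\varepsilon\le1/16$ and $\delta\le\varepsilon^2$.

(a) On every table of rank $d_0$, an $(\varepsilon,\delta)$-DP sampler has $K\ge d_0m/162$.

(b) On every table, it has $K\log_2(e+en/K)\ge D/2$. This holds for any data-independent distribution of $w\in\mathbb N^U$, with $K=\mathbb E\|w\|_1$.

(c) On some $b$-bit table in dimension $d$, it has $K\ge dbm/(324\log_2\lceil m\rceil)$.

(d) For every $D\le n$ and $K\le nm/324$, there is a table of additive dimension $D$ on which uniform sampling leaves $\Omega(\min\{n,Dmn/K\})$ users unprotected. On another such table, every sampler that draws only from $U\setminus S$ leaves $\Omega(\min\{n,Ds\})$ users unprotected on datasets of size at most $s$.

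*Proof:* See App. C. ∎

For a table made of copies of basis vectors, $D=d_0$, so part (a) matches Theorem 1(a) up to a constant. For fixed $\varepsilon\le 1/16$ and inverse-polynomial $\delta$, the optimal $K$ on **every** table satisfies

$$\Omega(D/\log n)\le K\le O(D\log n).$$

Generic real profiles have $D=n$, so some rounding or added noise is essential. Letting $\delta\to0$ in part (a) rules out pure DP in this range of $\varepsilon$. Part (d) shows that discarding false negatives has a privacy cost that no number of samples can repair.

### 5.3. Time Complexity Analysis

Given the rates and public preprocessing, an item update takes $O((|S|+K)d+d^2)$ expected operations. The difficulty is Line 1 of Algorithm 1. We use the decisional LWE assumption with polynomial modulus (Regev, 2009).

*Assumption 1.* Let $n$ and $Q$ be polynomially bounded in $d$, with $Q$ a power of two. There is a distribution $\chi$ on the integers in $[-d,d]$ with the following property. For independent uniform $\theta,a_1,\dots,a_n\in\mathbb Z_Q^{d-1}$ and independent $e_u\sim\chi$, no polynomial-size circuit distinguishes the vectors

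$$(a_u,\ \langle a_u,\theta\rangle+e_u\bmod Q),\qquad u=1,\dots,n,$$

from uniform vectors in $\mathbb Z_Q^d$ with non-negligible advantage.

*Theorem 4.* Suppose that Assumption 1 holds. Let $\varepsilon\le1/16$, $\delta\le\varepsilon^2$, $m\le n\le\mathrm{poly}(d)$, and $b=\lceil\log_2(21dn^2)\rceil$. Call a table *random* if its entries are independent and uniform in $\{0,\dots,2^b-1\}$.

(a) Suppose that a polynomial-time algorithm maps every $b$-bit table to rates for which $A_\kappa$ is $(\varepsilon,\delta)$-DP. On a random table it outputs $K\ge nm/324$, except with negligible probability.

(b) Suppose that a polynomial-time algorithm maps every $b$-bit table to a random $w\in\mathbb N^U$, not necessarily Poisson, for which Eq. (2) is $(\varepsilon,\delta)$-DP. On a random table,

$$\mathbb E\|w\|_1\ge\frac{(1-\delta)\,n}{1+e^\varepsilon}-o(1).$$

*Proof:* See App. D. ∎

On these same tables, Theorem 1 gives $K=O(md\log d)$. The gap between what exists and what can be found is therefore an arbitrarily large polynomial. The bound in part (b) is essentially the number of entries flipped by randomized response.

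The attack uses only residues modulo $2^b$. A party that supplies a higher-precision table can therefore hide it in the lowest $O(\log d)$ bits of each entry.

## 6. Related Work

Ran et al. (2026) introduced the complementary loss from which we start. Yin et al. (2024) observed that complement and popularity sampling couple records, and they decouple the sampler before adding gradient noise. Fay et al. (2023) showed that importance sampling can amplify a mechanism that is already private. In contrast, our base computation is exact and has no privacy of its own.

Noiseless privacy (Bhaskar et al., 2011) and mutual-information bounds for secure aggregation (Elkordy et al., 2023) draw their randomness from assumptions on the other records. Dummy records give worst-case DP for anonymous counts (Ghazi et al., 2020), which yields our strawman. Leftover hash lemmas smooth integer combinations of *random* vectors (Agrawal et al., 2013), whereas our tables are arbitrary.

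The closest idea is the disguising-distribution lemma of Drucker (2015). It combines an entropy bound with the minimax theorem to hide any one input of a compressing map. Applied to a sum, it reaches statistical distance $\delta$ with roughly $db/\delta^2$ samples from a mixture of product distributions. Theorem 1 uses a single distribution, depends logarithmically on $1/\delta$, and replaces the output length by the additive dimension.

Several of our tools are known. The count of subset sums in Lemma 1 is due to Bedert (2024). Lemma 2 follows the pattern of the leverage-score sampling and reweighting arguments of Cohen et al. (2015). Lemma 3 combines the decomposition behind the coupling of Mineka (1973) with the binomial mechanism (Dwork et al., 2006). The attack in Theorem 4 is the decryption procedure of Regev (2009), used in the spirit of the undetectable backdoors of Goldwasser et al. (2022).

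## 7. Conclusion

Negatives that offset positives can supply all the randomness that DP requires. The number needed is governed by the additive dimension of the profiles. Uniform sampling protects most users and a suitable sampler protects all of them, but finding such a sampler is hard under LWE.

These results are asymptotic. The constants are large, and we report no experiments. The bounds in terms of $d$ and $b$ differ by logarithmic factors, and the optimal dependence on $\varepsilon$ for an individual table remains open.

## A. Technical Lemmas

Entropy and mutual information are measured in bits.

### A.1. Proof of Lemma 1

Let $J$ be the set of positions in the list $T$ whose entries are exposed by the rest, and let $k=|J|$. For $j\in J$, the laws of $X_T$ given $\xi_j=0$ and given $\xi_j=1$ are at distance greater than $4/5$. Hence $\xi_j$ can be guessed from $X_T$ with error below $1/10$. The binary entropy of $1/10$ is below $1/2$, so Fano's inequality and subadditivity give $H(\xi_J\mid X_T)\le k/2$.

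Let $Y=\sum_{j\in J}\xi_jp_{u_j}$. Since $X_T$ is $Y+\zeta$ plus an independent term,

$$k/2\le I(\xi_J;X_T)\le I(\xi_J;Y+\zeta). \tag{4}$$

**Case $\tau=0$.** We may assume $k>D$. Order $\mathbb N^J$ first by coordinate sum and then lexicographically. This order is invariant under translation. For each possible value of $Y$, take the least $z\in\mathbb N^J$ for which $\sum_jz_jp_{u_j}$ has that value. A representation by zeros and ones exists, so $\|z\|_1\le k$.

Suppose that distinct subsets $J_1,J_2$ of the support of $z$ have equal profile sums, with $\mathbf 1_{J_1}$ preceding $\mathbf 1_{J_2}$. Then $z-\mathbf 1_{J_2}+\mathbf 1_{J_1}$ is a smaller nonnegative representation, a contradiction. Thus the support consists of distinct users forming a dissociated set, and it has size at most $D$.

With $x=k/D$, the number of values of $Y$ is therefore at most

$$\binom kD\binom{k+D}{D}\le\big(e^2x(x+1)\big)^D.$$

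Eq. (4) gives $x/2\le\log_2(e^2x(x+1))$. This fails at $x=25$, and beyond that point the left side grows faster. Hence $k\le25D$.

**Case $\tau>0$.** The covariance of $Y$ has trace at most $kr^2/4$. The Gaussian maximum-entropy bound gives

$$I(\xi_J;Y+\zeta)\le\frac d2\log_2\Big(1+\frac{kr^2}{4d\tau^2}\Big).$$

Put $x=k/d$. If $x\ge4$, Eq. (4) yields

$$x\le\log_2x+2\log_2(1+r/\tau)\le x/2+2\log_2(1+r/\tau).$$

Whether or not $x\geq4$, we obtain $x\le4\log_2(2+r/\tau)$. ∎

### A.2. Proof of Lemma 2

For $N\sim\mathrm{Poisson}(t)$ we have $\mathbb E[Nh(N-1)]=t\,\mathbb E[h(N)]$. Apply this to the multiplicity of each user. The expected number of entries exposed by the rest of the random list is then $\sum_v\mu_vf_v(\mu)$. Lemma 1 bounds it by $E_\tau$.

Coupling the Poisson counts gives

$$|f_v(\mu)-f_v(\mu')|\le\|\mu-\mu'\|_1. \tag{5}$$

Let $C=2E_\tau+1$. Map each coordinate $\mu_v$ to $\mu_v+f_v(\mu)-1/2$, clipped to $[0,C]$. This is a continuous map of $[0,C]^U$ into itself, so Brouwer's theorem gives a fixed point $\mu^*$.

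If $\mu_v^*>0$, then $f_v(\mu^*)\ge1/2$, since otherwise the coordinate would decrease. Therefore

$$\sum_v\mu_v^*\le2\sum_v\mu_v^*f_v(\mu^*)\le2E_\tau.$$

In particular every coordinate is below $C$. Hence $f_v(\mu^*)\le1/2$ for every $v$, since otherwise the coordinate would increase. ∎

### A.3. Proof of Lemma 3

Let $X=X_T$, where $T$ is the random list with rates $\mu$. The fair bits thin the multiplicities to independent $\mathrm{Poisson}(\mu_u/2)$ counts. Thus $Z$ is a sum of $R$ independent copies of $X$ and an independent remainder. Adding the remainder is post-processing, so we omit it.

By convexity of total variation,

$$\mathrm{TV}(X,X+p_v)\le f_v(\mu)+\tfrac45\big(1-f_v(\mu)\big)\le\tfrac9{10}.$$

There is consequently a measure $\rho$ of mass $1/10$ dominated by the laws of both $X$ and $X-p_v$. Both $\rho$ and its translate by $p_v$ are dominated by the law of $X$, and so is their average. We can therefore generate $X$ as follows. With probability $1/10$, output $Y+\xi p_v$, where $Y$ has law $10\rho$ and $\xi$ is an independent fair bit. Otherwise, draw from the normalized remaining measure.

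Do this for all $R$ copies, and condition on everything except the fair bits. Then $Z=z+Wp_v$ for a fixed $z$, where $W\sim\mathrm{Bin}(N,1/2)$. Before conditioning, $N\sim\mathrm{Bin}(R,1/10)$. Chernoff's bound gives $\Pr[N<25m]\le e^{-50m/8}\le\delta/2$.

Fix $N\ge25m$, so that $\varepsilon N\ge25$. The ratio $\Pr[W=j]/\Pr[W+1=j]=(N+1-j)/j$ exceeds $e^\varepsilon$ only when

$$j<\frac{N+1}{1+e^\varepsilon}\le(N+1)\Big(\frac12-0.23\,\varepsilon\Big)\le\frac N2-\frac{\varepsilon N}5.$$

By Hoeffding's inequality, $W$ lies in this range with probability at most $e^{-2\varepsilon^2N/25}\le\delta^2\le\delta/2$. The reflection $j\mapsto N+1-j$ exchanges the two laws, so $W\approx_{\varepsilon,\delta/2}W+1$. Averaging over the conditioning proves the lemma. ∎

### A.4. A necessary condition

*Lemma 4.* Let $\varepsilon\le1/16$, $\delta\le\varepsilon^2$ and $B\ge m$. Let $\phi$ be a homomorphism from the additive group generated by the profiles to $\mathbb R/B\mathbb Z$, with $\phi(p_v)=1$. Suppose that, whenever $\kappa_u>0$, the value $\phi(p_u)$ has a representative $x_u\in[-1,1]$. If $A_\kappa$ protects $v$, then

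$$V:=\sum_{u:\kappa_u>0}\kappa_ux_u^2\ge m/162.$$

*Proof:* Let $\Lambda=\ln(1/\delta)$, so that $\Lambda\ge4\ln4$. Let $t=\lfloor\Lambda/(8\varepsilon)\rfloor$. Since $\Lambda/\varepsilon\ge72$, we have $t\ge\Lambda/(9\varepsilon)$. Put $X=\sum_uw_ux_u$ and $\pi=\Pr[|X-\mathbb EX|\ge t]$.

Protection of $v$ implies that $X$ and $X-1$ are $(\varepsilon,\delta)$-indistinguishable modulo $B$. Since $B\ge4t$, the open arc of radius $t$ about $\mathbb EX$ is disjoint from its translate by $2t$. Applying the privacy inequality $2t$ times gives

$$1-\pi\le e^{2t\varepsilon}(\pi+\delta/\varepsilon)\le\delta^{-1/4}\pi+\delta^{1/4}.$$

As $\delta^{1/4}\le1/4$, it follows that $\pi\ge\delta^{1/4}/2$.

Bernstein's inequality for Poisson sums with jumps of size at most one gives $\pi\le2\exp(-t^2/(2V+2t/3))$. Hence

$$\frac{t^2}{2V+2t/3}\le\frac\Lambda4+\ln4\le\frac\Lambda2.$$

Using $t\ge2\Lambda/3$, we conclude that $V\ge t^2/\Lambda-t/3\ge t^2/(2\Lambda)\ge m/162$. ∎

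The lemma also applies to real linear functionals, by reduction modulo $B$.

## B. Proof of Theorem 2

Take $\tau=0$.

**(a)** Let $\mu=2K\nu/R$. By Lemma 2, the users with $f_v(\mu)>1/2$ have $\nu$-mass at most $E_0R/K$. Lemma 3 protects all others.

**(b)** Put $\varepsilon_0=\varepsilon/3$ and $\delta_0=\delta/6$, and let $R_0=O(m)$ be the value of $R$ for these parameters. Set

$$t=\min\Big\{\frac{2K}{R_0},\ \frac1{4s\nu_{\max}}\Big\},\qquad\mu=t\nu.$$

By Lemma 2, the users with $f_v(\mu)>1/4$ have $\nu$-mass at most $4E_0/t\le E_0(2R_0/K+16s\nu_{\max})$.

Take any other user $v$, and any $S\not\ni v$ such that $S'=S\cup\{v\}$ has size at most $s$. Let $\mu'$ equal $\mu$ outside $S'$ and zero on $S'$. Eq. (5) gives $f_v(\mu')\le1/2$. By Lemma 3, the sum $Z'=\sum_{u\notin S'}w_up_u$ satisfies $Z'\approx_{\varepsilon_0,\delta_0}Z'+p_v$.

The output on $S'$ is $Y=g_{S'}-Z'$. The output on $S$ is $Y-Jp_v$, where $J=1+w_v$ is independent of $Y$. Fix a measurable set $O$, and let $\pi_j=\Pr[Y-jp_v\in O]$. Iterating the privacy inequality gives

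$$e^{-j\varepsilon_0}\pi_0-j\delta_0\le\pi_j\le e^{j\varepsilon_0}(\pi_0+j\delta_0).$$

Since $\kappa_v\le1$ and $\varepsilon_0\le1/3$, we have $\mathbb EJ\le2$ and

$$\mathbb Ee^{J\varepsilon_0}=e^{\varepsilon_0+\kappa_v(e^{\varepsilon_0}-1)}\le e^\varepsilon,\qquad \mathbb E[Je^{J\varepsilon_0}]=(1+\kappa_ve^{\varepsilon_0})\,\mathbb Ee^{J\varepsilon_0}\le6.$$

The upper inequality gives $\mathbb E\pi_J\le e^\varepsilon\pi_0+\delta$. The lower one and Jensen's inequality give $\pi_0\le e^{2\varepsilon_0}(\mathbb E\pi_J+2\delta_0)\le e^\varepsilon\,\mathbb E\pi_J+\delta$. ∎

## C. Proof of Theorem 3

**(a)** Let $\Sigma=\sum_u\kappa_up_up_u^\top$. A profile outside the range of $\Sigma$ would be detected with certainty, so $\Sigma$ has rank $d_0$. Let $h_u=p_u^\top\Sigma^+p_u$, where $\Sigma^+$ is the pseudoinverse, and let $v$ maximize $h_u$. Since $\sum_u\kappa_uh_u=d_0$, we have $h_v\ge d_0/K$.

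Take $\phi(z)=p_v^\top\Sigma^+z/h_v$. Then $\phi(p_v)=1$, and Cauchy–Schwarz gives $|\phi(p_u)|\le1$. Lemma 4 yields $m/162\le V=1/h_v\le K/d_0$.

**(b)** Let $S$ be a uniformly random subset of a dissociated set of size $D$, with indicator vector $y$. Put $Z=\sum_uw_up_u$ and $A=g_S-Z$. Dissociation gives $H(A)\ge H(A\mid Z)=D$.

Neighboring outputs are at total variation distance at most $\varepsilon+\delta\le1/2$. The information that an observation carries about a fair bit is at most the total variation distance between its two conditional laws. Since the bits of $y$ are independent,

$$H(A)-H(Z)=I(y;A)\le\sum_uI(y_u;A\mid y_{-u})\le D/2.$$

Thus $H(w)\ge H(Z)\ge D/2$. Among distributions on $\mathbb N^U$ with mean total $K$, entropy is maximized by independent geometric variables of mean $K/n$. Therefore

$$H(w)\le n\log_2(1+K/n)+K\log_2(1+n/K)\le K\log_2(e+en/K).$$

**(c)** Let $B=\lceil m\rceil$ and $k=\lceil b/\log_2B\rceil$. For $1\le j\le d$ and $0\le l<k$, create a user $(j,l)$ whose profile is $B^l$ times the $j$-th basis vector. This is a $b$-bit table. Apply Lemma 4 to this user with $\phi(z)=z_j/B^l\bmod B$. It gives

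$$\sum_{l'\le l}\kappa_{(j,l')}B^{-2(l-l')}\ge m/162.$$

Summing over all $dk$ users gives $2K\ge dkm/162$.

**(d)** Form $D$ groups of $g\le n/D$ users. Give group $j$ the $j$-th basis vector of $\mathbb R^D$ as its profile, and give all remaining users the zero profile. The additive dimension is $D$.

For uniform sampling, take $g=\lfloor\min\{n/D,\ mn/(324K)\}\rfloor$. The $j$-th coordinate functional has $V=gK/n<m/162$. By Lemma 4, none of the $Dg$ users is protected.

For complementary sampling, take $g=\min\{s,\lfloor n/D\rfloor\}$. If $S$ is all of group $j$, the $j$-th coordinate of the output equals $g$. If any one member is removed, it is at most $g-1$. Again none of the $Dg$ users is protected. ∎

## D. Proof of Theorem 4

Let $Q=2^b\ge21dn^2$. Given $n$ challenge vectors from Assumption 1, choose a uniform user $v$ and add an integer $\Delta$ to the last coordinate of the $v$-th vector, modulo $Q$. Use representatives in $\{0,\dots,Q-1\}$ as the table.

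If the challenge is uniform, the table is random and independent of $v$. If it is an LWE instance with secret $\theta$, consider the homomorphism

$$\psi(z)=z_d-\langle\theta,(z_1,\dots,z_{d-1})\rangle\bmod Q.$$

It satisfies $\psi(p_u)=e_u$ for $u\ne v$, and $\psi(p_v)=\Delta+e_v$.

**(a)** Take $\Delta=20dn$. Run the algorithm, and accept if $K\le nm$ and $\kappa_v<m/324$.

On an LWE instance, let $\Delta'=\Delta+e_v\in[19dn,21dn]$. The map $\phi=\psi/\Delta'$ takes values modulo $B=Q/\Delta'\ge n\ge m$. It has $x_v=1$ and $|x_u|\le1/(19n)$ for $u\ne v$. If $K\le nm$, Lemma 4 gives

$$\kappa_v\ge\frac m{162}-\frac K{361n^2}\ge\frac m{324}.$$

So the test never accepts an LWE instance. By Assumption 1, it accepts a uniform challenge with negligible probability.

On a uniform challenge, $v$ is independent of the rates. Whenever $K<nm/324$, some rate is below $m/324$, and the test accepts with probability at least $1/n$. Hence $K<nm/324$ has negligible probability.

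**(b)** Take $\Delta=Q/2$. Run the sampler, and let $F$ be the event that $w_v=0$ and $\|w\|_1\le n$. Fix an LWE instance and $v$. Let $O$ be the set of $z$ for which $\psi(z)$ is within $dn$ of zero modulo $Q$.

On $F$, the output for $S=\emptyset$ lies in $O$. The output for $S=\{v\}$ has $\psi$-value within $d(n+1)$ of $Q/2$, so it lies outside $O$. Privacy gives $\Pr[F]\le e^\varepsilon(1-\Pr[F])+\delta$, that is,

$$1-\Pr[F]\ge\frac{1-\delta}{1+e^\varepsilon}.$$

The event $F$ can be tested without $\theta$. The same inequality therefore holds for a uniform challenge, up to a negligible term. There $v$ is independent of $w$, so $1-\Pr[F]\le\mathbb E\|w\|_1/n$. Multiplying by $n$ completes the proof. ∎
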